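# Parity Conditions for Global Optimality in Piecewise Convex Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F=\min\{f_1,\dots,f_m\}$, where each $f_j:\mathbb R^n\to\mathbb R$ is convex, and let $D\subset\mathbb R^n$ be nonempty, compact and convex. Tsevendorj's condition for a global maximum of $F$ on $D$ must be checked at every point of a level set, against the convex hull of a nonconvex set. This article has two aims:

1. To replace it by a necessary and sufficient condition which needs no regularity assumption and which, on each face of $D$, is a finite linear test modulo 2 determined by optimal values of convex programs. When $D$ is a polytope, every global maximum has a certificate of at most
$$\nu(D,m)=\sum_{G\text{ face of }D}\binom{m-1}{\dim G}$$
points, checked by evaluating the pieces and counting parities.
2. To show that, for every polytope $D$ and every $m$, the largest possible number of strict local maxima of $F$ on $D$ is exactly $\nu(D,m)$.

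**Key-words:** piecewise convex function, necessary and sufficient optimality conditions, optimality certificate, nerve, number of local maxima

## 1. INTRODUCTION

We study the piecewise convex maximization problem
$$\text{maximize } F(x)=\min\{f_j(x)\mid j\in M\}\quad\text{subject to } x\in D. \tag{PCMP}$$
Here $M=\{1,\dots,m\}$, the pieces $f_j:\mathbb R^n\to\mathbb R$ are convex, and $D$ is nonempty, compact and convex.

When $m=1$ and $D$ is a polytope, the vertices of $D$ play two roles. They include all strict local maxima, and the values of $F$ at them prove that a given point is a global maximum. For $m>1$ the vertices play neither role. The condition of [Tse00, Theorem 3.1] handles every $m$, but it is infinite and still involves a nonconvex set.

Our first aim is a condition built from convex subproblems alone. It holds for every compact convex $D$, and it is finite when $D$ is a polytope. Our second aim is to count local maxima. For strictly convex pieces on a polytope, we obtain a set of at most $\nu(D,m)$ points that plays both roles of the vertices, and we show that this number cannot be lowered in the first role.

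Section 2 reviews earlier conditions and introduces the subproblems. Section 3 proves the optimality conditions. Section 4 applies the method to local maxima. Section 5 draws a consequence for robust optimization.

## 2. CONVEX SUBPROBLEMS

Write
$$I(z)=\{j\in M\mid f_j(z)=F(z)\},\qquad D_k(z)=\{x\in D\mid f_j(x)>F(z)\text{ for all }j\ne k\}.$$
Building on Strekalovsky's level-set condition for $m=1$ [Str87], Tsevendorj [Tse00, Tse01] proved that $z\in D$ is a global maximum of (PCMP) if
$$\begin{cases}\text{there are }k\in I(z)\text{ and }x^0\in\mathbb R^n\text{ with }f_k(x^0)<f_k(z),\text{ and}\\ \partial f_k(y)\cap N(\operatorname{clco}D_k(z),y)\neq\emptyset\text{ for all }y\text{ with }f_k(y)=F(z).\end{cases}\tag{gS}$$
Here $N(\cdot,y)$ is the normal cone and clco is the closed convex hull. Given the first line, the second is also necessary. It amounts to $f_k\le F(z)$ on $D_k(z)$, which is again a nonconvex problem. Later work on (PCMP) has concentrated on search algorithms; see [FT11] and the survey [TF16].

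Three other lines of work are close to ours.

- Ueing [Uei72] solves reverse convex programs, under regularity assumptions, by enumerating convex programs obtained by reversing constraints. See also [HJ80, Bun16].
- The homology of a nerve is used to certify coverage in sensor networks [dSG07] and to count holes in unions of convex sets [ACDG17]. We borrow this idea.
- Kedad-Sidhoum, Medvedev and Meunier [KMM23] describe the coverings of a polytope by two or three convex sets in terms of finitely many points on its faces. They leave the case of more sets open.

From now on $\partial$ denotes a boundary operator, and homology has coefficients in $\mathbb F_2=\mathbb Z/2$. Faces of $D$ are nonempty, and $D$ is one of them. We write $\operatorname{ri}$ and $\operatorname{rbd}$ for relative interior and relative boundary. Faces are compact and convex, and their relative interiors partition $D$. The relative boundary of a face is a union of faces of smaller dimension [Roc70, §18].

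For a face $G$ and a nonempty $J\subset M$, consider the convex program
$$v(G,J)=\min_{x\in G}\ \max_{j\in J}f_j(x), \tag{CP}$$
and fix any minimizer $y(G,J)$. The value $v(G,J)$ is nondecreasing in $J$ and nonincreasing in $G$.

Let $\Lambda_r$ be the $\mathbb F_2$-vector space whose basis consists of the $r$-element subsets of $M$. Its elements, called *chains*, are families of such subsets, added by symmetric difference. Let $e$ denote the nonzero element of $\Lambda_0$. Define $\partial:\Lambda_r\to\Lambda_{r-1}$ by
$$\partial J=\sum_{j\in J}(J\setminus\{j\}).$$
Then $\partial\{j\}=e$ and $\partial\partial=0$. Let $Z_r\subset\Lambda_r$ be the space of *cycles*, that is, the kernel of $\partial$, with $Z_0=\Lambda_0$.

Fix $k\in M$. A cycle all of whose members contain $k$ is zero. It follows that every $c\in Z_r$ is the boundary of exactly one chain whose members all contain $k$, namely
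$$k*c=\sum_{K\in c,\ k\notin K}(K\cup\{k\}). \tag{1}$$
In particular, $Z_r=\partial\Lambda_{r+1}$ and $\dim Z_r=\binom{m-1}{r}$.

The *weight* of a chain $c$ on a face $G$ is
$$w_G(c)=\max\{v(G,J)\mid J\in c\},\qquad\text{with } w_G(0)=w_G(e)=-\infty .$$
We have $w_G(c+c')\le\max\{w_G(c),w_G(c')\}$ and $w_G(\partial c)\le w_G(c)$. Also $w_G(c)\le w_H(c)$ whenever $H\subset G$.

Let $d=\dim G$. Scan the $(d+1)$-element subsets $J\subset M$ in nondecreasing order of $v(G,J)$, breaking ties arbitrarily. Keep $J$ if $\partial J$ is not in the span of the boundaries of the sets already kept. Call the resulting family $T_G$. It is a minimal spanning acycle, obtained by Kruskal's rule [STY20], and the next lemma is its standard property.

**LEMMA 2.1.** *The family $T_G$ has $\binom{m-1}{d}$ members. Each $c\in Z_d$ is the boundary of exactly one chain $\tau_G(c)\subset T_G$. Moreover, $w_G(\tau_G(c))\le w_G(b)$ for every $b$ with $\partial b=c$.*

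*Proof.* The boundaries of the kept sets form a basis of $\partial\Lambda_{d+1}=Z_d$. This gives the first two claims. For every $(d+1)$-element set $J$, the cycle $\partial J$ is a sum of boundaries of kept sets scanned no later than $J$. So if $\partial b=c$, then $c$ is a sum of boundaries of kept sets of value at most $w_G(b)$. By uniqueness, these sets form $\tau_G(c)$. ■

We now map chains back into $G$, using the construction from the proof of the nerve theorem for convex sets [BKRR23]. Let $\Delta$ be the standard simplex in $\mathbb R^m$, and let $\Delta_J$ be its face indexed by $J$. Let $\varphi_G:\Delta\to G$ send the barycentre of each $\Delta_J$ to $y(G,J)$ and be affine on each simplex of the barycentric subdivision.

If $t\in\Delta_J$, then $\varphi_G(t)$ is a convex combination, with positive coefficients, of points $y(G,J_0),\dots,y(G,J_r)$, where $\emptyset\ne J_0\subset\dots\subset J_r\subset J$. For $j\in J_0$ and all $i$,
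$$f_j(y(G,J_i))\le v(G,J_i)\le v(G,J). \tag{2}$$
By convexity,
$$\text{for each } t\in\Delta_J\text{ there is }j\in J\text{ with }f_j(\varphi_G(t))\le v(G,J). \tag{3}$$

**LEMMA 2.2.** *Let $G$ be a face of dimension $d\ge1$. Let $B\subset G$ be a compact convex set of dimension $d$, let $S=\operatorname{rbd}B$, and let $p\in\operatorname{ri}B$. Suppose that $\alpha=\max_SF<F(p)$. Then there is $c\in Z_d$ with the following properties.*

*(a) For each $K\in c$, some $x\in S$ satisfies $f_j(x)\le\alpha$ for all $j\in K$. In particular, $w_G(c)\le\alpha$.*

*(b) Every chain $b$ with $\partial b=c$ has a member $J$ with $p\in\varphi_G(\Delta_J)$. In particular, $w_G(b)\ge F(p)$.*

*Proof.* Let $\mathcal K$ be the simplicial complex of nonempty sets $K\subset M$ with $\min_S\max_{j\in K}f_j\le\alpha$, realized inside $\Delta$. Since $M$ is finite, we can choose $\beta\in(\alpha,F(p))$ such that $\min_S\max_{j\in K}f_j<\beta$ implies $K\in\mathcal K$.

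For $x\in S$, the set $J(x)=\{j\mid f_j(x)<\beta\}$ is nonempty and belongs to $\mathcal K$. The formula
$$\psi_j(x)=\frac{(\beta-f_j(x))_+}{\sum_{i\in M}(\beta-f_i(x))_+}$$
therefore defines a continuous map $\psi:S\to\mathcal K$ with $\psi(x)\in\Delta_{J(x)}$.

Put $X=\operatorname{aff}G\setminus\{p\}$. By (3), $F\circ\varphi_G\le\alpha$ on $\mathcal K$, so $\varphi_G$ maps $\mathcal K$ into $X$. Again by (3), for each $x\in S$ some $j\in J(x)$ satisfies $f_j(\varphi_G(\psi(x)))\le\alpha$. Hence $f_j<\beta$ on the segment from $x$ to $\varphi_G(\psi(x))$, and this segment misses $p$. So $\varphi_G\circ\psi$ is homotopic to the inclusion $S\to X$, which is a homotopy equivalence.

Let $[S]$ generate the reduced homology group $\widetilde H_{d-1}(S)=\mathbb F_2$. Let $c$ be a simplicial cycle of $\mathcal K$ representing $\psi_*[S]$. Then $c\in Z_d$, property (a) holds, and $(\varphi_G)_*[c]\neq0$ in $\widetilde H_{d-1}(X)$.

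Suppose that $\partial b=c$ and that $p\notin\varphi_G(\Delta_J)$ for all $J\in b$. Then $\varphi_G$ maps the complex $\mathcal K\cup\bigcup_{J\in b}\Delta_J$ into $X$, and $c$ is a boundary in this complex. This contradicts $(\varphi_G)_*[c]\ne0$. The last assertion of (b) follows from (3). ■

## 3. PIECEWISE CONVEX MAXIMIZATION PROBLEM

We use the nerve theorem in the following form [BKRR23, Theorem B]. The union of finitely many compact convex subsets of $\mathbb R^n$ is homotopy equivalent to their *nerve*, the simplicial complex of index sets whose corresponding sets have a common point. It gives a necessary condition.

**PROPOSITION 3.1.** *Suppose that $F\le\alpha$ on a face $G$ of dimension $d$. If $c\in Z_d$ and $w_G(c)\le\alpha$, then $w_G(\tau_G(c))\le\alpha$.*

*Proof.* The compact convex sets $\{x\in G\mid f_j(x)\le\alpha\}$ cover $G$. Their nerve $\{J\ne\emptyset\mid v(G,J)\le\alpha\}$ is therefore nonempty and contractible. Its augmented chain complex, which consists of the chains of weight at most $\alpha$, is then exact. So $c=\partial b$ with $w_G(b)\le\alpha$, and Lemma 2.1 applies. ■

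Imposed on all faces, this condition is also sufficient.

**THEOREM 3.1.** *Let $D$ be any nonempty compact convex set. A point $z\in D$ is a global maximum of (PCMP) if and only if, for every face $G$ of dimension $d\le m-1$ and every $c\in Z_d$,*
$$w_G(c)\le F(z)\ \Longrightarrow\ w_G(\tau_G(c))\le F(z). \tag{fNS}$$

*Proof.* ($\Rightarrow$) Apply Proposition 3.1 with $\alpha=F(z)$.

($\Leftarrow$) Suppose that $z$ is not a global maximum. Choose a face $G$ of least dimension $d$ that contains a point $p$ with $F(p)>F(z)$.

If $d=0$, then $w_G(e)=-\infty$ and $w_G(\tau_G(e))=F(p)$, so (fNS) fails.

If $d\ge1$, then $F\le F(z)$ on $\operatorname{rbd}G$, and so $p\in\operatorname{ri}G$. Lemma 2.2 with $B=G$ gives $c\in Z_d$ such that
$$w_G(c)\le F(z)<F(p)\le w_G(\tau_G(c)).$$
In particular $\tau_G(c)\neq0$, which forces $d+1\le m$. Thus (fNS) fails again. ■

For polytopes, a single cycle per face suffices. Let $D$ be a polytope. Call a family of chains $b_G\in\Lambda_{\dim G+1}$, one for each face, *balanced* if
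$$\partial b_G=e\quad(\dim G=0),\qquad\qquad \partial b_G=\sum_{H\text{ facet of }G}b_H\quad(\dim G\ge1). \tag{4}$$
These are parity conditions of the kind that occur in Sperner's lemma. They do not involve the pieces. The proof of the next lemma adapts the classical comparison of Čech and singular chains.

**LEMMA 3.1.** *Let $D$ be a polytope and let $(b_G)$ be balanced. For each $G$ and each $J\in b_G$, choose any point $y_{G,J}\in G$. Then the sets*
$$C_j=\operatorname{conv}\{y_{G,J}\mid G\text{ a face},\ j\in J\in b_G\},\qquad j\in M,$$
*cover $D$. Consequently,*
$$\max_DF\le\max\{f_j(y_{G,J})\mid G\text{ a face},\ j\in J\in b_G\}.$$

*Proof.* Put $C_K=\bigcap_{j\in K}C_j$. For each face $G$, of dimension $d$, and each $K\subset M$ with $1\le|K|\le d+1$, we construct a singular chain $\gamma(G,K)$ of degree $d+1-|K|$ in the convex set $G\cap C_K$.

If $|K|=d+1$, let $\gamma(G,K)$ be the point $y_{G,K}$ when $K\in b_G$, and $0$ otherwise. If $|K|\le d$, we require
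$$\partial\gamma(G,K)=\sum_{H\text{ facet of }G}\gamma(H,K)+\sum_{j\notin K}\gamma(G,K\cup\{j\}). \tag{5}$$
We proceed by induction on the degree. The right side of (5) is a chain in $G\cap C_K$, and it is a reduced cycle:

- If $|K|=d$, it is a sum of points. Modulo 2, their number is the coefficient of $K$ in $\sum_Hb_H+\partial b_G$, which is zero by (4).
- If $|K|<d$, compute its boundary by applying (5) to each term. Each $\gamma(H',K)$ with $\dim H'=d-2$ appears twice, because $H'$ lies in exactly two facets of $G$. Each $\gamma(H,K\cup\{j\})$ and each $\gamma(G,K\cup\{i,j\})$ also appears twice.

A reduced cycle in a convex set is a boundary there. If the set is empty, the cycle is $0$ and we take $\gamma(G,K)=0$. This completes the construction.

Let $\gamma_G=\sum_{j}\gamma(G,\{j\})$, a chain of degree $d$ in $G\cap\bigcup_jC_j$. If $G$ is a vertex, then $b_G$ has an odd number of members, so $\gamma_G$ is that vertex. If $d\ge1$, sum (5) over the singletons. The terms $\gamma(G,\{i,j\})$ cancel in pairs, and
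$$\partial\gamma_G=\sum_{H\text{ facet of }G}\gamma_H.$$

We claim that $\gamma_G$ is nonzero in $H_d(G,\operatorname{rbd}G)$. This is clear for $d=0$. For $d\ge1$, fix a facet $H$ and let $R$ be the union of the other facets. The image of $\partial\gamma_G$ in
$$H_{d-1}(\operatorname{rbd}G,R)\cong H_{d-1}(H,\operatorname{rbd}H)$$
is the class of $\gamma_H$, which is nonzero by induction. So $\partial\gamma_G$ is not a boundary in $\operatorname{rbd}G$, and the claim follows.

The lemma is immediate if $D$ is a point. Otherwise, suppose that some $p\in\operatorname{ri}D$ lies outside $\bigcup_jC_j$. Radial projection from $p$ would carry $\gamma_D$ to a chain in $\operatorname{rbd}D$ with the same boundary, which we have just excluded. So the closed set $\bigcup_jC_j$ contains $\operatorname{ri}D$, and hence $D$. The final inequality follows from the convexity of each $f_j$. ■

The families $T_G$ determine one particular balanced family. By induction on dimension, put
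$$c_G=\tau_G(e)\quad(\dim G=0),\qquad\qquad c_G=\tau_G\Big(\sum_{H\text{ facet of }G}c_H\Big)\quad(\dim G\ge1). \tag{6}$$
The sum in (6) is a cycle, so the definition makes sense. For an edge, its boundary is $e+e=0$. For $\dim G\ge2$, its boundary counts twice each $c_{H'}$ with $H'$ a face of $G$ of codimension two.

We can now prove the main result for polytopes.

**THEOREM 3.2.** *Let $D$ be a polytope. Then*
$$\max_DF=\min_{(b_G)\text{ balanced}}\ \max_Gw_G(b_G)=\max_Gw_G(c_G). \tag{7}$$
*Consequently, $z\in D$ is a global maximum of (PCMP) if and only if*
$$\begin{cases}\text{there are a balanced family }(b_G)\text{ and points }y_{G,J}\in G\ \ (J\in b_G)\\ \text{such that } f_j(y_{G,J})\le F(z)\ \text{ for all } G \text{ and all } j\in J\in b_G.\end{cases}\tag{pNS}$$
*One may always take $b_G=c_G$ and $y_{G,J}=y(G,J)$. This choice does not depend on $z$ and uses at most $\nu(D,m)$ points.*

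*Proof.* Let $\alpha=\max_DF$. Lemma 3.1, applied with $y_{G,J}=y(G,J)$, gives $\alpha\le\max_Gw_G(b_G)$ for every balanced family.

We show by induction on dimension that $w_G(c_G)\le\alpha$. For a vertex, apply Proposition 3.1 to $e$. For any other face,
$$w_G\Big(\sum_Hc_H\Big)\le\max_Hw_H(c_H)\le\alpha,$$
and Proposition 3.1 gives $w_G(c_G)\le\alpha$. This proves (7).

If $z$ is a global maximum, then (7) shows that $(c_G)$ and the points $y(G,J)$ satisfy (pNS). Conversely, (pNS) gives $\max_DF\le F(z)$ by Lemma 3.1. Finally, $c_G\subset T_G$ and $\sum_G|T_G|=\nu(D,m)$ by Lemma 2.1. ■

**Remark.**

- Unlike (gS), neither theorem involves the set $D_k(z)$, a quantifier over a level set, or a Slater point. No general position is assumed. The proofs so far use only that the pieces are continuous and quasiconvex.
- On a given face, (fNS) is a single equality of integers:
$$\big|\{J\in T_G\mid v(G,J)\le F(z)\}\big|=\dim\{c\in Z_d\mid w_G(c)\le F(z)\}.$$
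Indeed, the boundaries of the sets counted on the left are independent elements of the space on the right, and (fNS) says that they span it.
- For $m=1$, Theorem 3.1 is the classical test at extreme points. For $m=2$ and a polytope, label each vertex with an active piece. Then $z$ is a global maximum exactly when $F\le F(z)$ at all vertices and $v(E,\{1,2\})\le F(z)$ on each edge $E$ whose ends have different labels.
- Checking (pNS) requires no optimization. Inexact solutions of (CP) still give a valid upper bound, by Lemma 3.1, as long as they lie in their faces.
- A general $D$ may have infinitely many faces. It can, however, be enclosed in polytopes on which the maximum of $F$ is arbitrarily close to $\max_DF$. So $z\in D$ is a global maximum if and only if, for each $\varepsilon>0$, some polytope containing $D$ satisfies (pNS) with $F(z)+\varepsilon$ in place of $F(z)$.

**EXAMPLE 3.1.** Example 3.2 of [Tse00], solved there by computer enumeration, has $D=[-2,5]\times[-3,4]$ and
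$$\begin{aligned}f_1&=x_1^2+(x_2+2)^2-9, & f_2&=9(x_1+3)^2+4x_2^2-36,\\ f_3&=(x_1+1)^2+(x_2-4)^2-4, & f_4&=\tfrac19(x_1-3)^2+\tfrac1{36}(x_2-4)^2-1,\\ f_5&=(x_1-5)^2+(x_2+5)^2-1.\end{aligned}$$
The following family is balanced, with $b_G=0$ on the right edge. In the last row, $y\in D$ is arbitrary.

| face $G$ | $J\in b_G$ | $y_{G,J}$ | $\max_{j\in J}f_j(y_{G,J})$ |
|---|---|---|---|
| vertex | $\{1\}$ | $(-2,-3)$ | $-4$ |
| vertex | $\{4\}$ | $(5,-3)$ | $29/36$ |
| vertex | $\{4\}$ | $(5,4)$ | $-5/9$ |
| vertex | $\{3\}$ | $(-2,4)$ | $-3$ |
| bottom edge | $\{1,4\}$ | $(2,-3)$ | $17/36$ |
| top edge | $\{3,4\}$ | $(0,4)$ | $0$ |
| left edge | $\{1,2\}$ | $(-2,-1)$ | $-4$ |
| left edge | $\{2,3\}$ | $(-2,5/2)$ | $-3/4$ |
| $D$ | $\{1,2,4\}$ | $(-1,1/2)$ | $161/144$ |
| $D$ | $\{2,3,4\}$ | $y$ | $\max\{f_2,f_3,f_4\}(y)$ |

By (pNS), any $z\in D$ with $f_2(z)=f_3(z)=f_4(z)=F(z)\ge161/144$ is a global maximum. Taking for $y$ the rounded point $(-1.3286,\,1.7381)$ reported in [Tse00], we obtain by hand
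$$1.2239<F(y)\le\max_DF<1.2262 .$$

## 4. AN APPLICATION TO THE NUMBER OF LOCAL MAXIMA

Kovalev [Kov88] determined the largest number of components of the complement of $m$ convex sets in $\mathbb R^n$. Lawrence and Morris [LM09] showed that a finite complement of $m$ open convex sets has at most $\binom{m-1}{n}$ points; see also [ACDG17, KP25]. Applied to sublevel sets of the pieces, these results concern one level of $F$ at a time. Here we count local maxima at all levels together, including those on the boundary of $D$.

**PROPOSITION 4.1.** *Suppose that the pieces are strictly convex. Let $p$ be a local maximum of $F$ on $D$, and let $G$ be the face with $p\in\operatorname{ri}G$. Then $p=y(G,J)$ for some $J\in T_G$.*

*Proof.* This is clear if $G=\{p\}$, so let $\dim G\ge1$. Choose $\rho>0$ such that the closed ball in $\operatorname{aff}G$ with centre $p$ and radius $2\rho$ lies in $G$, and such that on this ball $F\le F(p)$ and $f_j>F(p)$ for all $j\notin I(p)$. Let $B$ be the concentric ball of radius $\rho$, and let $S=\operatorname{rbd}B$.

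For $x\in S$, some $j\in I(p)$ satisfies $f_j(2x-p)\le F(p)=f_j(p)$. Strict convexity gives $f_j(x)<F(p)$. Thus $\max_SF<F(p)$, and Lemma 2.2 provides a cycle $c$.

By part (a) of that lemma, all members of $c$ are subsets of $I(p)$. Take $k\in I(p)$ in (1). Evaluation at $p$ shows that $w_G(k*c)\le F(p)$. Hence $w_G(\tau_G(c))\le F(p)$ by Lemma 2.1. By part (b), there is $J\in T_G$ with
$$v(G,J)\le F(p)\quad\text{and}\quad p\in\varphi_G(\Delta_J).$$

Write $p$ as a convex combination with positive coefficients of points $y(G,J_i)$, as in (2), and take $j\in J_0$. For all $i$,
$$f_j(y(G,J_i))\le v(G,J)\le F(p)\le f_j(p).$$
Strict convexity forces all these points to equal $p$. In particular $y(G,J_0)=p$, and so $v(G,J_0)\ge f_j(p)\ge v(G,J)$. Since $J_0\subset J$, the point $y(G,J)$ also solves (CP) for $(G,J_0)$. That program has a unique solution, so $y(G,J)=p$. ■

To show that the resulting bound is attained, we need a model for a single face. For $u\in\mathbb R^d$ put
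$$P_u(t)=t^d+u_1t^{d-1}+\dots+u_d,\qquad g_d(u)=\min_{j\in M}|P_u(j)|.$$

**LEMMA 4.1.** *For $1\le d\le m-1$, the function $g_d$ has at least $\binom{m-1}{d}$ strict local maxima.*

*Proof.* Choose $d$ of the $m-1$ intervals $(j,j+1)$. Let $U$ be the set of $u$ for which $P_u$ has a root in each chosen interval. Then $U$ is nonempty and bounded, and different choices give disjoint sets. Moreover,
$$U=\{u\mid\sigma_jP_u(j)>0\text{ for all }j\in M\},$$
where $\sigma_m=1$ and the signs $\sigma_j$ change exactly across the chosen intervals.

On the closure of $U$, the function $g_d=\min_j\sigma_jP_u(j)$ is concave. It is positive in $U$ and zero on the boundary of $U$. It remains to show that its maximizer in $U$ is unique.

Suppose that it has a segment of maximizers. Each affine function $u\mapsto\sigma_jP_u(j)$ that is active at the midpoint is then constant on the segment. By the Vandermonde determinant, any $d$ or fewer of these functions have independent linear parts. So fewer than $d$ of them are active, and some direction increases all the active ones. This contradicts maximality. ■

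**THEOREM 4.1.** *Let $D$ be a polytope and let $m\ge1$.*

*(a) If the pieces are strictly convex, then every local maximum of $F$ on $D$ belongs to*
$$Y=\{y(G,J)\mid G\text{ a face},\ J\in T_G\}.$$
*This set has at most $\nu(D,m)$ points and contains the points of the certificate of Theorem 3.2.*

*(b) For arbitrary convex pieces, $F$ has at most $\nu(D,m)$ strict local maxima on $D$.*

*(c) There are $m$ polyhedral convex pieces for which $F$ has exactly $\nu(D,m)$ strict local maxima on $D$. There are also $m$ strictly convex pieces for which $F$ has exactly $\nu(D,m)$ local maxima on $D$.*

*Proof.* Part (a) follows from Proposition 4.1, Lemma 2.1 and the inclusions $c_G\subset T_G$.

(b) Let $p_1,\dots,p_s$ be strict local maxima. Choose disjoint closed balls $B_i$, centred at $p_i$, such that $p_i$ is the only maximizer of $F$ on $B_i\cap D$. For small $\varepsilon>0$, the function $F+\varepsilon\|\cdot\|^2$ attains its maximum over each $B_i\cap D$ in the interior of $B_i$. So it has at least $s$ local maxima on $D$. Its pieces $f_j+\varepsilon\|\cdot\|^2$ are strictly convex, and (a) gives $s\le\nu(D,m)$.

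(c) We first assign a separate region to each face. For each face $G$, choose $x_G\in\operatorname{ri}G$. Choose also an affine function $s_G$ that is nonnegative on $D$ and whose zero set in $D$ is $G$, with $s_D=0$. Put
$$\ell_G=-\dim G-Ls_G .$$
For sufficiently large $L>0$ we have $\ell_G(x_G)>\ell_H(x_G)$ whenever $H\neq G$. Indeed, either $H\supset G$ and $\dim H>\dim G$, or else $s_H(x_G)>0$. Fix such an $L$. There are then $\eta>0$ and closed balls $B_G$, centred at $x_G$, such that
$$\ell_G\ge\ell_H+\eta\ \text{ on }B_G\quad(H\ne G),\qquad B_G\cap\operatorname{aff}G\subset\operatorname{ri}G .$$

Next we place a copy of the model in each region. Suppose that $d=\dim G$ satisfies $1\le d\le m-1$. Choose an affine map $A_G:\mathbb R^n\to\mathbb R^d$ that is bijective on $\operatorname{aff}G$. After translating and scaling, we may assume that the preimages in $\operatorname{aff}G$ of the $\binom{m-1}{d}$ maxima of Lemma 4.1 lie in the interior of $B_G$. Set $h_{G,j}(x)=|P_{A_Gx}(j)|$. For all other faces set $h_{G,j}=0$. Define
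$$f_j=\max_G\,(\ell_G+\varepsilon h_{G,j}),\qquad j\in M.$$
These functions are polyhedral and convex. For small $\varepsilon>0$ we have $f_j=\ell_G+\varepsilon h_{G,j}$ on $B_G$.

Near a vertex $G$ we get $F=-Ls_G$, so each vertex is a strict local maximum on $D$. For $1\le d\le m-1$ we get
$$F=-d-Ls_G+\varepsilon\, g_d\circ A_G\quad\text{on }B_G.$$
Let $p$ be one of the chosen preimages. It is a strict local maximum of $F$ on $G$, and we must show that it is one on $D$.

There is $\kappa$ such that $\operatorname{dist}(x,G)\le\kappa s_G(x)$ on $D$. Indeed, the left side is convex and the right side is affine, so it suffices to choose $\kappa$ for the vertices of $D$. Let $\lambda$ be a Lipschitz constant of $g_d\circ A_G$, and decrease $\varepsilon$ so that $\varepsilon\lambda\kappa<L$ for each of the faces considered. If $x\in D$ is close to $p$ and $x'$ is its nearest point in $G$, then
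$$F(x)\le F(x')-(L-\varepsilon\lambda\kappa)\,s_G(x)\le F(p).$$
Equality throughout requires $x=x'=p$.

So the relative interior of each face $G$ contains at least $\binom{m-1}{\dim G}$ strict local maxima. By (b), the total is exactly $\nu(D,m)$. The perturbation used in (b), together with (a), gives the strictly convex example. ■

**Remark.**

- For $m=1$, $\nu(D,m)$ is the number of vertices. For an $n$-simplex it is $\binom{n+m}{n}$. For an $n$-cube it is $\sum_d2^{n-d}\binom nd\binom{m-1}{d}$.
- By (c), for no polytope $D$ and no $m$ can the set $Y$ in (a) be replaced, in all instances, by a set of fewer than $\nu(D,m)$ points.

## 5. CONCLUDING REMARKS

The inequalities in (pNS) are convex in the points $y_{G,J}$, and the balanced families do not depend on the pieces. This has a consequence for finite adaptability in robust optimization. Let $D$ be a polytope given by its $V$ vertices, let $A,B$ be constant matrices, and let $q$ be an affine map. Consider
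$$\begin{array}{l}\text{minimize }\ \langle a,u\rangle+\max_{j\in M}\langle a',u_j\rangle\ \text{ over } u,u_1,\dots,u_m\\ \text{subject to: for each }x\in D\text{ there is }j\in M\text{ with }Au+Bu_j\le q(x).\end{array}\tag{FA}$$
For $m=2$ and $m=3$, [KMM23] reduces (FA) to linear programs of polynomial size, whose number is bounded in terms of $V$. Its authors conjecture that this extends to every $m$. It does.

**COROLLARY 5.1.** *For each fixed $m$, the value of (FA) is the least of the values of $2^{O(V^m)}$ linear programs of polynomial size.*

*Proof.* Let $f_j(x)$ be the largest coordinate of $Au+Bu_j-q(x)$. The constraint of (FA) says that $\max_DF\le0$. By (7), this holds exactly when there are a balanced family $(b_G)$ and points $y_{G,J}\in G$ such that
$$Au+Bu_j\le q(y_{G,J})\qquad(j\in J\in b_G).$$
For a fixed family, write each $y_{G,J}$ as a convex combination of the vertices of $G$. The constraints are then linear in all the variables, and the maximum in the objective is handled by one extra variable.

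A face of dimension $d$ is determined by $d+1$ affinely independent vertices. So there are at most
$$\sum_{d<m}\binom V{d+1}\binom m{d+1}=O(V^m)$$
pairs $(G,J)$ with $|J|=\dim G+1$. This bounds the size of each program. It also bounds the number of balanced families by $2^{O(V^m)}$. ■

Our conditions do not give a polynomial algorithm for (PCMP) in variable dimension, since $\nu(D,m)$ may be exponential in $n$. Also, we have shown that $\nu(D,m)$ is sharp as a count of local maxima, whereas for certificates it is only an upper bound. Example 3.1 uses ten points, while $\nu(D,5)=26$. We have not determined the exact worst-case size of a smallest certificate for a given $D$ and $m$.
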